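# On the Efficiency of Socially Concave Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Mansour and Nadav proved that proportional allocation with linear valuations is a socially concave game, so that every no-regret dynamic converges to equilibrium on average. That equilibrium can lose a quarter of the welfare, whereas other mechanisms with one-dimensional bids lose nothing. We ask how efficient a socially concave mechanism can be. As the number of users grows, the answer is exactly 3/4. For pay-your-bid mechanisms this needs no symmetry, scale invariance, differentiability or uniform price. Under a mild normalization it extends to general payment rules.

We then require only convergence itself. Among anonymous pay-your-bid rules with concave and monotone shares, those under which every no-regret dynamic converges have asymptotic efficiency below 0.7702, which is less than such rules can otherwise attain. We also construct a convergent rule whose efficiency exceeds 3/4 by an absolute constant.

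## 1 Introduction

A welfare guarantee at equilibrium is useful to the extent that the users of a system reach equilibrium. A designer rarely controls how they learn. She would therefore like a mechanism whose equilibria are efficient and are reached by every reasonable learning procedure. This paper measures the conflict between these two goals for a divisible resource, such as the capacity of a link.

In the proportional mechanism of Kelly [9], each user pays her bid and receives a share proportional to it. Johari and Tsitsiklis [7] showed that its worst-case efficiency is 3/4. One can do better by changing the allocation. Sanghavi and Hajek [15] gave an optimal pay-your-bid rule for two users, with efficiency 7/8, and numerical evidence of almost the same efficiency for more users. Changing the payments yields fully efficient equilibria [8, 10, 16]. Recently, Caragiannis, Fotakis and Skoulakis [1] approached full efficiency with a uniform price, and observed in experiments that the Hedge algorithm converges in their mechanism.

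The proportional mechanism has a strong learning guarantee. Even-Dar, Mansour and Nadav [4] introduced *socially concave games* and proved that in such games the average play of arbitrary no-regret learners converges to equilibrium. They showed that the proportional and quasi-proportional rules induce such games when valuations are linear. Hart and Mas-Colell [6] related the class to uniqueness of coarse correlated equilibrium. Sandomirskiy and Wincelberg [14] characterized this uniqueness, and designed two-player contests that keep it while improving effort and fairness. Welfare bounds for no-regret play in the proportional mechanism with concave valuations appear in [2].

Here we treat social concavity as a design constraint, and ask for the most efficient mechanism that satisfies it. There is reason to hope for more than 3/4, since the two-user rule of [15] is socially concave. Our main result is that with many users the proportional rule cannot be improved. The closest earlier result is that of Johari and Tsitsiklis [8], who proved this rule optimal within a class of smooth mechanisms charging a single market-clearing price. The mechanisms we consider may discriminate in price, which is how the efficient mechanisms of [8, 10, 16] escape that bound. We also show that other payment rules do not help, because social concavity forces each payment to depend only on the payer's bid.

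Social concavity is only a sufficient condition for convergence, so we next impose convergence directly. For anonymous pay-your-bid rules with concave and monotone shares, the results are as follows.

| Requirement | Best efficiency as $n\to\infty$ |
|---|---|
| The games are socially concave | exactly $3/4$ |
| Every no-regret dynamic converges | strictly between $3/4$ and $0.7702$ |
| None | at least $0.775$ (about $0.87$ numerically [15]) |

We do not determine the exact constant in the second row.

Several of our tools are borrowed. Turning a bid vector into an equilibrium by reading values off marginal shares, and setting one large user against many small ones, are standard [3, 7, 15]. Our small users draw their bids from a discrete version of the equal-revenue distribution of auction theory. Correlated play that has no regret and is not an equilibrium appears in oligopoly in [5, 11]. Our convergence proof bounds a weighted sum of regrets, as in [4], with weights adapted to the equilibrium, as in [14].

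Section 3 proves the main theorem. The results of Sections 4 and 5 are proved in the appendix.

## 2 Model

There are $n\ge2$ users and one unit of a resource. User $i$ bids $w_i\in\mathbb R_+=[0,\infty)$. For $w\neq0$ we write $W=\sum_jw_j$ and $d_i=w_i/W$. As in [7], bids are not capped, since values are not.

**Definition 2.1.** An *allocation rule* is a map $M:\mathbb R_+^n\to\mathbb R_+^n$ with $\sum_iM_i=1$, continuous except possibly at $0$, such that raising $w_i$ strictly raises $M_i$ whenever $M_i(w)<1$. It is *regular* if each $M_i$ is concave in $w_i$ and non-increasing in every other bid. It is *anonymous* if permuting the bids permutes the shares.

Given values $\alpha\in\mathbb R_+^n\setminus\{0\}$, the utility of user $i$ is $u_i(w)=\alpha_iM_i(w)-w_i$. By an equilibrium we mean a pure Nash equilibrium.

**Definition 2.2.** The *efficiency* $\operatorname{eff}(M)$ is the largest $\rho\in[0,1]$ such that $\sum_i\alpha_iM_i(w)\ge\rho\max_i\alpha_i$ for every $\alpha$ and every equilibrium $w$ for $\alpha$.

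Upper bounds on this quantity also apply when all concave valuations are allowed. We will use the following observation several times. Let $M$ be regular, let $w_i>0$, and let $c$ be the left derivative of $M_i(\cdot,w_{-i})$ at $w_i$. If $M_i(w)<1$, then $c>0$. If $c>0$, then $w_i$ is a best response for the value $\alpha_i=1/c$.

A game is *socially concave* [4] if it has two properties:

**A1** For some positive weights $\lambda_i$, the function $\sum_i\lambda_iu_i$ is concave.

**A2** Each $u_i$ is convex in the vector of actions of the other players.

We call a rule socially concave if its game is socially concave for all positive values.

**Lemma 2.3.** *A rule is socially concave if and only if each $M_i$ is convex in $w_{-i}$. Such a rule is regular.*

*Proof.* The stated condition is A2, and A1 always holds with $\lambda_i=1/\alpha_i$. A bounded convex function on a half-line is non-increasing. Finally, $M_i=1-\sum_{j\ne i}M_j$ is concave in $w_i$. □

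Examples, with equal shares at $w=0$, are the proportional rule $M_i=d_i$ and the rules $w_i^c/\sum_jw_j^c$ with $0<c<1$. Another is the two-user rule of [15], in which the lower bidder receives half the ratio of the lower bid to the higher one.

**Regret and convergence.** The regret of user $i$ along a sequence of bid vectors $w^1,w^2,\dots$ is
$$\mathcal R_i(T)=\sup_{b\ge0}\sum_{\tau=1}^T\big(u_i(b,w_{-i}^\tau)-u_i(w^\tau)\big).$$

**Definition 2.4.** A rule is *convergent* if, for all positive values and every bounded sequence with $\mathcal R_i(T)\le o(T)$ for all $i$, the average $\frac1T\sum_{\tau\le T}w^\tau$ is an $o(1)$-Nash equilibrium.

Every such sequence can be generated by no-regret procedures: the users follow it until somebody deviates, and then switch to a standard algorithm. By [4, Theorem 3.1], the average play in a socially concave game is an $\epsilon$-Nash equilibrium with $\epsilon=\sum_j\lambda_j\mathcal R_j(T)/(T\min_j\lambda_j)$. That proof uses only A1, A2 and Jensen's inequality, so it applies to our action sets. Thus socially concave rules are convergent.

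## 3 Main Result

**Theorem 3.1 (Main Theorem).** *Let $\rho_n$ be the supremum of $\operatorname{eff}(M)$ over all socially concave allocation rules for $n$ users. Then $\rho_n\ge3/4$ for every $n$, and $\lim_{n\to\infty}\rho_n=3/4$.*

We will set one large bidder against a crowd. The difficulty is that an arbitrary rule need not treat the crowd as price takers. For example, it may hand out shares almost for free. We choose a random crowd for which shares are forced to be nearly linear in bids, except among users whose values can be made negligible. The first lemma bounds efficiency by an expression that is linear in the rule and can therefore be averaged.

**Lemma 3.2.** *Let $M$ be regular, let $w$ be a bid vector, and let $0<\eta<w_i$ and $K>0$. Partition the users other than $i$ into sets $I$ and $J$, with positive bids on $I$. Put $Y=\sum_{j\in I}w_j$ and $\Delta=\sum_{j\in J}w_j$. Then*
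$$\begin{aligned}\operatorname{eff}(M)\le{}& M_i(w)+\Big(Y+\frac1K\Big)\frac{M_i(w)-M_i(w_i-\eta,w_{-i})+K\Delta}{\eta}\\&+\sum_{j\in I}\big(2M_j(w)-M_j(2w_j,w_{-j})\big)+2K\Delta .\end{aligned}$$

*Proof.* **Step I:** Let $G=\sum_{j\notin J}M_j$. Among the vectors $0\le v\le w$ that agree with $w$ outside $J$, choose one minimizing $G(v)+K\sum_{j\in J}v_j$. For $v_j>0$, let $c_j$ be the left derivative of $M_j(\cdot,v_{-j})$ at $v_j$.

Passing from $w$ to $v$ can only raise the share of a user outside $J$, whatever she bids. Moreover, $G(v)\le G(w)+K\Delta$, and concavity gives $c_i\le(M_i(v)-M_i(v_i-\eta,v_{-i}))/\eta$. It therefore suffices to prove
$$\operatorname{eff}(M)\le M_i(v)+\Big(Y+\frac1K\Big)c_i+\sum_{j\in I}\big(2M_j(v)-M_j(2v_j,v_{-j})\big).\tag{3.1}$$
All terms on the right are nonnegative. If $M_j(v)=1$ for some $j\notin J$, one term is at least $1$ and we are done. Hence assume that $c_j>0$ outside $J$.

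**Step II:** If $j\in J$ lowers a positive bid by $h$, then $G$ rises by at least $Kh$, by the choice of $v$. The other members of $J$ lose nothing, so $M_j$ falls by at least $Kh$. Thus $c_j\ge K$. Set $\alpha_j=1/c_j$ for every user with $v_j>0$, and $\alpha_j=0$ for the rest. Then $v$ is an equilibrium.

**Step III:** With $c=\min_jc_j$, we obtain $\operatorname{eff}(M)\le\sum_{v_j>0}(c/c_j)M_j(v)$. User $i$ contributes at most $M_i(v)$, and $J$ contributes at most $c/K$. For $j\in I$, concavity gives $M_j(2v_j,v_{-j})-M_j(v)\le v_jc_j\le M_j(v)$, so
$$\frac c{c_j}M_j(v)=cv_j+\frac c{c_j}\big(M_j(v)-v_jc_j\big)\le cv_j+2M_j(v)-M_j(2v_j,v_{-j}).$$
Since $c\le c_i$, this proves (3.1). □

**The crowd.** Fix $k\ge1$; the main theorem uses $k=1$. For large $n$ put
$$N=n-k,\qquad L=\lfloor\log_4N\rfloor,\qquad \delta=\frac1{N\sqrt L},\qquad s_l=2^l\delta,\qquad \pi_l=\frac{2^{-l}}{\sqrt L}.$$
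For $t\ge0$ and $z>0$, define a random bid vector as follows. Order the users uniformly at random. The first is the *leader* and bids $t$. The next $k-1$ bid zero, and the remaining $N$ form the *crowd*. Independently, each crowd member has *level* $l$ with probability $\pi_l$, for $L<l\le2L$, and then bids $zs_l$. With the remaining probability $\pi\ge1/2$ she is a *filler* and bids $\delta$. Note that
$$N\pi_ls_l=1/L,\qquad s_{2L}\le L^{-1/2},\qquad N\delta=L^{-1/2}.\tag{3.2}$$

Let $g_n(t,z)$ be the expected share of the leader, and $a_n(t,z)$ the expected total share of the fillers. Let $x_n(s;t,z)$ be the expected share of the last crowd member when her bid is replaced by $s$. For $\gamma>0$ define
$$q_n^\gamma(t,z)=\frac1L\sum_{l=L+1}^{2L}\frac{x_n(\gamma s_l;t,z)}{\gamma s_l},\qquad q_n=q_n^1 .$$

**Lemma 3.3.** *Consider any sequence of regular rules $M^{(n)}$, and fix $t\ge0$ and $z>0$.*

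*(i) $g_n+zq_n^z+a_n\le1$, with equality if $k=1$.*

*(ii) $x_n(s;t,z)\le s(1-g_n(t,z))/z$ for all $s\ge z/\sqrt L$.*

*(iii) $q_n^\gamma(t,z)-q_n(t,z)\to0$ for every fixed $\gamma>0$.*

*(iv) For every fixed $0<\eta<t$,*
$$\operatorname{eff}(M^{(n)})\le g_n(t,z)+z\,\frac{g_n(t,z)-g_n(t-\eta,z)}\eta+o(1).$$

*Proof.* By independence and (3.2), the users who have a level receive an expected total share of $\sum_lN\pi_lx_n(zs_l;t,z)=zq_n^z$. This gives (i).

The function $x_n$ is nonnegative and concave in $s$, so $r(s)=x_n(s;t,z)/s$ is non-increasing. For $s\ge zs_{2L}$ we get $r(s)\le q_n^z$, and (ii) follows from (i).

Since $a_n=N\pi x_n(\delta;t,z)\le1$, we have $r(\delta)\le2\sqrt L$. Choose an integer $h$ with $2^{-h}\le\gamma\le2^h$, and let $L\ge h$. Replacing $\gamma=1$ by $2^{\pm h}$ shifts the sum defining $q_n^\gamma$ by $h$ terms. By monotonicity of $r$,
$$|q_n^\gamma-q_n|\le hr(\delta)/L\le2h/\sqrt L,$$
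which is (iii).

For (iv), apply Lemma 3.2 to the leader, with $I$ the users who have a level and $K=L^{1/4}$, and take expectations. By (3.2), $K\Delta\le L^{-1/4}$, $\mathbb EY=z$ and $\operatorname{Var}Y\le z^2/\sqrt L$. Shares are bounded, so $Y+1/K$ may be replaced by $z$ at a cost of $o(1)$. The sum over $I$ has expectation $2z(q_n^z-q_n^{2z})$, which vanishes by (iii). □

*Proof of Theorem 3.1.* The proportional rule gives $\rho_n\ge3/4$ [4, 7]. Let $\rho=\limsup\rho_n$, and take socially concave rules whose efficiency tends to $\rho$ along a subsequence of $n$. Set $k=1$. We show that $\rho\le3/4$ in four steps.

**Step I:** *Passing to the limit.* Once the order and the levels are drawn, all bids are affine in $(t,z)$. By Lemma 2.3, $x_n(s;\cdot,\cdot)$ is convex, and hence so are $q_n$ and $a_n$.

Next, $g_n(t,z)\le x_n(t;0,z)$. Both are the expected share of a random user who bids $t$ against crowd bids, except that in the second one random opponent bids zero. Lemma 3.3(ii) now gives $g_n(t,z)\le t/z$ for $t>0$ and large $n$.

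By parts (i) and (iii), the sequences $q_n$ and $a_n$ are pointwise bounded. A pointwise bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence [12, Theorem 10.9]. We obtain nonnegative functions $g,q,a$ on $(0,\infty)^2$, with $q$ and $a$ convex and $g+zq+a=1$, such that
$$0\le g(t,z)\le\frac tz,\qquad \rho\le g(t,z)+z\,\frac{g(t,z)-g(t-\eta,z)}\eta\quad(0<\eta<t).\tag{3.3}$$

**Step II:** *Removing the fillers.* These properties are preserved when $g,q,a$ are replaced by $g(\lambda t,\lambda z)$, $\lambda q(\lambda t,\lambda z)$ and $a(\lambda t,\lambda z)$. Let $\lambda\to\infty$ and pass to a subsequence again, using $q\le1/z$.

Being bounded and convex, $a$ is non-increasing in each variable. Its limit is therefore the constant $a_0=\inf a\ge0$. For the limit functions, put $Q=q+a_0/z$. Then $Q$ is convex, and $g=1-zQ$ satisfies (3.3). We may think of $1/Q$ as the price faced by the crowd.

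**Step III:** *Moving money from the crowd to the leader does not raise this price.* Fix $W>0$ and let $h(t)=Q(t,W-t)$ for $0<t<W$. The first part of (3.3) gives
$$\frac1W-\frac{t^2}{W(W-t)^2}\le h(t)\le\frac1{W-t}.$$
Thus the convex function $h$ extends continuously by $h(0)=1/W$, and its right derivative at $0$ is nonnegative. So $h$ is non-decreasing. For the convex function $\phi(z)=Q(z,z)$, this implies
$$\phi(z)\ge\frac1{2z},\qquad Q(z-\eta,z)\le\phi(z-\eta/2).\tag{3.4}$$

**Step IV:** *Averaging over scales.* Take $t=z$ in the second part of (3.3) and use (3.4):
$$\rho\le1-z\phi(z)+z^2\,\frac{\phi(z-\eta/2)-\phi(z)}\eta .$$
The function $\kappa(z)=z\phi(z)$ is locally Lipschitz, with values in $[1/2,1]$. Letting $\eta\to0$ gives, for almost every $z$,
$$\rho\le1-z\phi(z)-\tfrac12z^2\phi'(z)=1-\tfrac12\kappa(z)-\tfrac12z\kappa'(z)\le\tfrac34-\tfrac12z\kappa'(z).$$
Integrating against $dz/z$ over $[1,Z]$ yields $(\rho-\frac34)\ln Z\le\frac14$. Since $Z$ is arbitrary, $\rho\le3/4$. □

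## 4 General Payment Rules

The efficient mechanisms mentioned in the introduction do not charge users their bids. Consider therefore utilities $u_i=\alpha_iM_i-p_i$, with efficiency and social concavity defined as before.

**Definition 4.1.** A *scalar mechanism* consists of an allocation rule $M$ and a continuous payment rule $p:\mathbb R_+^n\to\mathbb R_+^n$, normalized as follows. A sole positive bidder receives everything, and the resource is split equally when all bids are equal. A zero bidder pays nothing, and all payments are positive when all bids are.

This includes the mechanisms of [1]. It also includes the fully efficient mechanism of [10] with proportional shares and $p_i=Y\ln(1+w_i/Y)$, where $Y=W-w_i$.

**Theorem 4.2.** *A socially concave scalar mechanism is, after an increasing reparametrization of each user's bid, a socially concave pay-your-bid mechanism. Consequently, the best efficiency of socially concave scalar mechanisms tends to $3/4$ as $n\to\infty$.*

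## 5 Convergent Allocation Rules

We return to pay-your-bid mechanisms, and ask how much of the loss is due to convergence itself.

### 5.1 The cost of convergence

**Theorem 5.1.** *For every sequence $M^{(n)}$ of anonymous, regular, convergent rules,*
$$\limsup_{n\to\infty}\operatorname{eff}(M^{(n)})\le\min_{t>0}\frac{t}{(1+t)(1-e^{-t})}<0.7702 .$$

The natural way to improve efficiency is to give a large bidder more than her proportional share. But then a group of users can take turns at being the large bidder, and each of them does better than with any fixed bid. This rotation has no regret, and its average need not be an equilibrium. The following example shows that the resulting restriction is a real one.

**Proposition 5.2.** *The rule $M_i=d_i\big(1+\frac15(d_i-\sum_kd_k^2)\big)$ is anonymous and regular, has an equilibrium for all positive values, and has efficiency at least $31/40=0.775$ for every $n$. In particular, it is not convergent for large $n$.*

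### 5.2 Improving on the proportional rule

Theorem 5.1 leaves some room above $3/4$. To use it we give large bidders *less* than their proportional share. What matters for efficiency is the marginal incentive of a user who holds about half of the resource, and a tax that is being phased out at that point increases it.

Fix a smooth function $\theta:\mathbb R\to[0,1]$ that vanishes outside $[1/3,2/3]$ and satisfies $\theta'(1/2)<-2\theta(1/2)$. Define
$$M_i(w)=d_i+\varepsilon\Big(d_i\sum_k\theta(d_k)-\theta(d_i)\Big).\tag{5.1}$$
Here and in Proposition 5.2, shares are equal at $w=0$.

**Theorem 5.3.** *There are $\varepsilon,c_0>0$ such that, for every $n\ge2$, the rule (5.1) is anonymous and regular, and:*

*(i) Its efficiency is at least $3/4+c_0$.*

*(ii) It is convergent. Moreover, for all positive values there is an equilibrium $m$ such that every no-regret sequence satisfies $\frac1T\sum_{\tau\le T}\|w^\tau-m\|_1\to0$.*

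The constant $c_0$ is small, and we have not computed it. By Theorem 3.1, this rule is not socially concave for large $n$.

## A Proof from Section 4

*Proof of Theorem 4.2.* **Step I:** *Splitting A2.* The function $\alpha_iM_i-p_i$ is convex in $w_{-i}$ for every $\alpha_i>0$. Letting $\alpha_i\to\infty$ and $\alpha_i\to0$ shows that $M_i$ is convex and $p_i$ is concave in $w_{-i}$.

**Step II:** *The weights are forced.* Fix positive values, and let $U=\sum_j\lambda_ju_j$ be the concave function given by A1. Put $\mu_j=\lambda_j\alpha_j$. For $0<\epsilon<1$ let $v=e_i+(\mathbf 1-e_i)/\epsilon$, where $e_i$ is the $i$th unit vector. Concavity gives
$$U(s\mathbf 1)\ge(1-\epsilon)U(se_i)+\epsilon U(sv).$$
As $s\downarrow0$ all payments vanish, so $\frac1n\sum_j\mu_j\ge(1-\epsilon)\mu_i$. This holds for all $i$ and $\epsilon$, so the $\mu_j$ are equal. Since $\sum_jM_j=1$, A1 now says that $\sum_jp_j/\alpha_j$ is convex. Letting $\alpha_j\to\infty$ for all $j\ne i$ shows that $p_i$ is convex in $w$.

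**Step III:** *Each payment depends on one bid.* Let $v\ge0$ with $v_i=0$. As $p_i(v/\epsilon)=0$, convexity gives $p_i(w+v)\le(1-\epsilon)p_i(w/(1-\epsilon))$. Hence $p_i(w+v)\le p_i(w)$. The reverse inequality holds because a nonnegative concave function on a half-line is non-decreasing.

Thus $p_i(w)=f_i(w_i)$, where $f_i$ is convex and vanishes only at $0$. It is therefore an increasing bijection of $\mathbb R_+$ with a concave inverse. Define $\widetilde M(b)=M(f_1^{-1}(b_1),\dots,f_n^{-1}(b_n))$. Since $M_i$ is convex and non-increasing in $w_{-i}$, the share $\widetilde M_i$ is convex in $b_{-i}$. So $\widetilde M$ is a socially concave pay-your-bid rule with the same equilibrium allocations, and Theorem 3.1 applies. □

## B Proofs from Section 5

### B.1 The upper bound for convergent rules

*Proof of Theorem 5.1.* Use the crowd of Section 3 with $z=1$ and $k\ge2$, and write $g_n(t)=g_n(t,1)$. By anonymity we may take users $1,\dots,k$ to be those outside the crowd. We claim that
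$$g_n(t)\le\frac t{1+t}+\frac1k\qquad\text{whenever }t/k\ge L^{-1/2}.\tag{B.1}$$
Suppose this fails.

**Step I:** *A rotation.* Hold the crowd's bids at a realization $y$. Users $1,\dots,k$ take turns to bid $t$, each bidding zero outside her turn. Let $G(y)$ be the share of such a user in her turn. Let $F(b,y)$ be her average share over a cycle if she instead always bids $b$.

Compared with a crowd member, she faces one more crowd bid and one fewer zero bid. Her expected share from bidding $b$ is therefore at most $x_n(b;0,1)$ in her own turn, and at most $x_n(b;t,1)$ in the other turns. Lemma 3.3(ii) and the failure of (B.1) give
$$\mathbb E F(t/k,y)\le\frac tk\Big(\frac1k+1-g_n(t)\Big)<\frac{g_n(t)}k=\frac{\mathbb EG(y)}k .$$
Fix $y$ with $F(t/k,y)<G(y)/k$.

**Step II:** *Values for which the rotation has no regret.* The concave function $F(\cdot,y)$ is less than $1$ at $t/k$, so its left derivative there is positive. Give users $1,\dots,k$ the reciprocal value $\alpha$. Their best fixed bid is then $t/k$. It costs as much as the rotation and yields a strictly smaller share, so their regret over a cycle is negative. By continuity, this remains true if user 1 has a value $\alpha'$ near $\alpha$ and bids $t'$ near $t$ in her turn.

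Each crowd member bids a positive constant. Her average share is less than $1$, since user 2 receives $G(y)>0$ in one round. The same choice of value makes her bid optimal over a cycle. Thus all values are positive and all regrets are bounded above.

**Step III:** *The average cannot always be an equilibrium.* By convergence, $(t'/k,t/k,\dots,t/k,y)$ is an equilibrium for all these choices. So $t'/k$ is a best response, at value $\alpha'$, to a vector that depends on neither $t'$ nor $\alpha'$. Take two choices with $t'<t''$ and $\alpha'>\alpha''$, and let $\Gamma$ be the extra share obtained by bidding $t''/k$ instead of $t'/k$. Then
$$\alpha'\Gamma\le(t''-t')/k\le\alpha''\Gamma,$$
which is impossible. This proves (B.1).

**Step IV:** *The bound.* Pass to a subsequence along which the efficiency tends to its upper limit $\rho$, and the concave functions $g_n$ converge on $(0,\infty)$ to some $g\ge0$. Lemma 3.3(iv) gives $g+g'\ge\rho$ almost everywhere. Integrating $(e^tg)'\ge\rho e^t$ and using (B.1),
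$$\rho(1-e^{-t})\le g(t)\le\frac t{1+t}+\frac1k .$$
Now let $k\to\infty$. Taking $t=1.8$ gives the numerical bound. □

### B.2 Smooth rules

Write $\partial_j$ for $\partial/\partial w_j$.

**Lemma B.1.** *Let $M$ be regular and smooth off $0$. Suppose that shares are equal at $0$, that a sole bidder receives everything, and that $W\partial_iM_i\ge(1-d_i)/3$. Then an equilibrium exists for all positive values.*

*For any values, every equilibrium has at least two positive bids and satisfies $\alpha_i\partial_iM_i\le1$, with equality if $w_i>0$. If $\alpha_1$ is the largest value, then*
$$\sum_j\frac{\alpha_j}{\alpha_1}M_j\ \ge\ M_1+\partial_1M_1\sum_{j\ne1,\,w_j>0}\frac{M_j}{\partial_jM_j}\ \ge\ M_1+(W-w_1)\,\partial_1M_1.\tag{B.2}$$

*Proof.* At $w=0$ a user with positive value gains from a tiny bid, and a sole bidder gains by lowering hers. So an equilibrium has two positive bids. The first-order conditions give the first inequality in (B.2), and $M_j\ge w_j\partial_jM_j$ gives the second.

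For existence, restrict bids to $[b,2\max_j\alpha_j]$ with $b>0$ small. This game has continuous utilities that are concave in each user's own bid, so it has an equilibrium [13]. The upper endpoint is worse than $b$. Hence $\alpha_i\partial_iM_i\le1$, with equality if $w_i>b$. Some user has $d_i\le1/2$, so $W\ge\min_j\alpha_j/6$. Any limit point as $b\to0$ is thus nonzero and satisfies the first-order conditions. By concavity it is an equilibrium. □

*Proof of Proposition 5.2.* Let $H=\sum_kd_k^2$. For $j\ne i$,
$$W\partial_jM_i=-d_i\big(1+\tfrac15(2d_i+2d_j-3H)\big)\le-\tfrac25d_i .$$
Since shares sum to one, $W\partial_iM_i\ge\frac25(1-d_i)$.

Fix $w_{-i}\ne0$. Put $Y=W-w_i$, $h=\sum_{k\ne i}w_k^2/Y^2\in(0,1]$ and $d=d_i$. Then
$$M_i=F(d):=d+\tfrac15\big(d^2(1-d)-hd(1-d)^2\big),\qquad Y\partial_iM_i=(1-d)^2F'(d).$$
The last expression decreases in $d$, because
$$5\big(2F'-(1-d)F''\big)=8+12d(1-d)-6h(1-d)(1-2d)\ge2 .$$
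So the rule is regular and Lemma B.1 applies.

By (B.2), it remains to bound $F+(1-d)^2F'$ from below. The coefficient of $h$ in this expression is $-\frac15(1-d)^2(1-3d+3d^2)\le0$. For $h=1$ and $d=\frac12+x$, the expression equals
$$\tfrac{31}{40}+\tfrac15x^2(4+4x-6x^2),$$
which is at least $31/40$ for $|x|\le1/2$. □

### B.3 Analysis of the rule (5.1)

*Proof of Theorem 5.3.* Throughout, $\varepsilon$ is small. Positive constants $c,C$, which may change between lines, and the constants in $O(\cdot)$ depend only on $\theta$. With $\sigma(d)=(1-d)\theta(d)$,
$$M_i=d_i-\varepsilon\sigma(d_i)+\varepsilon d_i\sum_{k\ne i}\theta(d_k),\tag{B.3}$$
$$W\partial_iM_i=(1-d_i)\big(1-\varepsilon\sigma'(d_i)\big)+\varepsilon\sum_{k\ne i}\big((1-d_i)\theta(d_k)-d_id_k\theta'(d_k)\big).\tag{B.4}$$

**Step I:** *Regularity.* At most three of the $d_k$ lie in $[1/3,2/3]$. The perturbation terms in (B.3) and their derivatives vanish unless $d_i\le2/3$, and those involving $\sigma$ also vanish unless $d_i\ge1/3$. Hence, up to factors $1+O(\varepsilon)$, the quantities $M_i$, $\partial_iM_i$, $\partial_i^2M_i$ and $\partial_jM_i$ (for $j\ne i$) equal, respectively,
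$$d_i,\qquad \frac{1-d_i}W,\qquad-\frac{2(1-d_i)}{W^2},\qquad-\frac{d_i}W.\tag{B.5}$$
So $M$ is a regular allocation rule and Lemma B.1 applies.

**Step II:** *Efficiency.* Consider an equilibrium in which user 1 has the largest value, and let $d=d_1$. If $d_k\ge1/3$ for some $k\ne1$, then by (B.2) and (B.5) the welfare ratio is at least
$$(1-C\varepsilon)\Big(d+(1-d)\sum_{j\ne1}\frac{d_j}{1-d_j}\Big)\ge(1-C\varepsilon)\big(d+(1-d)^2+(1-d)d_k^2\big)\ge(1-C\varepsilon)\Big(\frac34+\frac1{27}\Big).$$
Otherwise, (B.2)–(B.4) bound the ratio from below by
$$\tfrac34+(d-\tfrac12)^2-\varepsilon\big(\sigma(d)+(1-d)^2\sigma'(d)\big).$$
At $d=1/2$ the last bracket equals $(2\theta(1/2)+\theta'(1/2))/8<0$. It is thus at most $-c$ on a fixed neighborhood of $1/2$. Outside that neighborhood, $(d-1/2)^2\ge c$. In all cases the ratio is at least $3/4+c\varepsilon$ for small $\varepsilon$, which proves (i).

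**Step III:** *The sum of the regrets.* Fix positive values and an equilibrium $m$. Scaling bids and values together, assume that $\sum_im_i=1$. Call $i$ *active* if $m_i>0$, and let $B=\{k:1/3\le m_k\le2/3\}$, so that $|B|\le3$. For a bid vector $w$ put $\xi=w-m$ and
$$r_i=M_i(m_i,w_{-i})-M_i(w)+\partial_iM_i(m)\,\xi_i .$$
The first-order conditions give
$$r_i\le\big(u_i(m_i,w_{-i})-u_i(w)\big)/\alpha_i.\tag{B.6}$$

Let $D_i=m_i+\sum_{j\ne i}w_j$, and define the nonnegative quantities
$$\psi(D)=\frac{(D-1)^2}D,\qquad\omega(x)=\min(x^2,|x|),\qquad\Theta(x,D)=\frac{\theta(x/D)}D,$$
$$S=\sum_{i\text{ active}}m_i\psi(D_i),\qquad\Omega=\sum_{k\in B}\omega(\xi_k),\qquad P=\sum_{i\text{ active}}\ \sum_{k\notin B,\,k\ne i}m_i\Theta(w_k,D_i).$$
We will use the elementary bounds
$$|x|\le\omega(x)+\sqrt{\omega(x)},\qquad|D-1|\le\psi(D)+\sqrt{\psi(D)}.\tag{B.7}$$

Since shares sum to one,
$$\sum_ir_i=\sum_i\Big(M_i(m_i,w_{-i})-M_i(m)-\sum_{j\ne i}\partial_jM_i(m)\,\xi_j\Big).$$
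The $i$th summand is the remainder in the first-order Taylor expansion of $M_i(m_i,\cdot)$ at $m_{-i}$. For inactive $i$ it equals $M_i(0,w_{-i})\ge0$. For active $i$ we have
$$M_i(m_i,w_{-i})=\frac{m_i}{D_i}-\varepsilon\sigma\Big(\frac{m_i}{D_i}\Big)+\varepsilon m_i\sum_{k\ne i}\Theta(w_k,D_i),$$
and we bound the remainders term by term.

- The remainder of $m_i/D_i$ is $m_i\psi(D_i)$.
- The second derivative of $\sigma(m_i/D)$ in $D$ is at most $Cm_i/D^3$ in absolute value. By comparison with $m_i/D$, its remainder is $O(m_i\psi(D_i))$.
- For $k\notin B$, both $\Theta$ and its gradient vanish at $(m_k,1)$. Its remainder is $\Theta(w_k,D_i)$.
- For $k\in B$, the remainder of $\Theta$ is at least $-C(\omega(\xi_k)+\psi(D_i))$. If $|\xi_k|\le1$ and $|D_i-1|\le1/2$, this is Taylor's theorem. Otherwise $\omega(\xi_k)+\psi(D_i)\ge1/6$, and the bound follows from $\Theta\ge0$ and (B.7).

Adding these bounds gives
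$$\sum_ir_i\ge(1-C\varepsilon)S-C\varepsilon\Omega+\varepsilon P.\tag{B.8}$$

**Step IV:** *The regret of one user.* Let $i$ be active. There are at least two active users, so we can choose $0<\mu\le\min(m_i,1-m_i)$. Put $E=S+\varepsilon\Omega+\varepsilon P$. We claim that
$$r_i\ge c_\mu\omega(\xi_i)-C_\mu E,\tag{B.9}$$
with positive constants depending only on $\theta$ and $\mu$.

By (B.5), $\mu/2\le\partial_iM_i(m)\le2$. As $\xi_i\ge-1$, we always have $r_i\ge\frac\mu2\omega(\xi_i)-4$. It therefore suffices to prove (B.9) when $E$ is below a positive threshold depending only on $\theta$ and $\mu$. Since $\psi(D_i)\le E/\mu$, we may assume that $|D_i-1|\le\mu/2$.

The other users then bid a total in $[\mu/2,3/2]$. By (B.5), the concave function $f=M_i(\cdot,w_{-i})$ satisfies $f''\le-2\nu$ on $[0,2]$, where $\nu>0$ depends only on $\mu$. Consequently, with $e=f'(m_i)-\partial_iM_i(m)$,
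$$r_i=\big(f(m_i)+f'(m_i)\xi_i-f(w_i)\big)-e\xi_i\ge\nu\omega(\xi_i)-|e\xi_i| .$$

To bound $e$, compare (B.4) at $m$ and at $(m_i,w_{-i})$. The factor $1/W$ and the first term change by $O(|D_i-1|)$. A term with $k\in B$ changes by $O\big(\varepsilon|D_i-1|+\varepsilon\min(1,|\xi_k|)\big)$.

A term with $k\notin B$ vanishes at $m$. At $(m_i,w_{-i})$ at most three such terms are nonzero, and each is $O\big(\varepsilon\sqrt{\theta(w_k/D_i)}\big)$. Here we use $(\theta')^2\le2\|\theta''\|_\infty\theta$, which follows from Taylor's theorem because $\theta\ge0$ on $\mathbb R$.

Together these estimates give $e^2\le C_\mu E$. Choose the threshold so that $|e|\le\nu/2$. Then $|e\xi_i|\le\frac\nu2\omega(\xi_i)+e^2/(2\nu)$, and (B.9) follows.

**Step V:** *Convergence.* For $k\in B$, inequality (B.9) holds with $\mu=1/3$. Combining it with (B.8), for $0<\eta<1$,
$$\sum_ir_i+\eta\sum_{k\in B}r_k\ge(1-C\varepsilon-C\eta)S+(c\eta-C\varepsilon)\Omega+\varepsilon(1-C\eta)P .$$
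Choose $\eta$, and then $\varepsilon$, so small that all three coefficients are positive. These choices depend only on $\theta$, and not on $n$ or the values.

Along a no-regret sequence, (B.6) shows that the time average of each $r_i$ is at most $o(1)$. Hence the averages of $S$, $\Omega$ and $P$ tend to zero. By (B.9) and (B.7), so do the averages of $|\xi_i|$ and $|D_i-1|$ for every active $i$. For any active $i$, the total bid of the inactive users is
$$D_i-1-\sum_{j\ne i,\ j\text{ active}}\xi_j,$$
so its average tends to zero as well. Thus $\frac1T\sum_{\tau\le T}\|w^\tau-m\|_1\to0$.

In particular, the average bid vector tends to $m$. Since $m_{-i}\ne0$ for every $i$, each user's maximal gain from deviating is continuous at $m$. The average is therefore an $o(1)$-Nash equilibrium. □
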